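# When Does Indexability Alone Make the Greedy Index Heuristic Asymptotically Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider continuous-time, average reward restless bandits of finitely many types, each irreducible, indexable and with at least two states, which share a divisible resource. We determine exactly those numbers of actions, types and states for which the greedy index heuristic is always asymptotically optimal. With two actions, the guarantee holds for one three-state type or for any number of two-state types. With three or more actions it holds only for one or two two-state types. In particular, the three-state theorem of Hodge and Glazebrook [5] is false: three states and three actions can cost the heuristic nearly half of the optimal reward. We also show that types which are harmless separately can fail when mixed, even though the fluid equilibrium is locally stable.

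*Keywords:* index heuristic; asymptotic optimality; multi-action restless bandit; global attractor; metastability

*Mathematics Subject Classification:* Primary 90C40; Secondary 60J28; 93E20

## 1. Introduction

Gittins [3] showed that a single unit of effort is best divided among discounted stochastic projects by ranking them according to an index. His theorem requires neglected projects to stand still. Whittle [13] allowed them to move, defined an index for those *restless bandits* which are *indexable*, and conjectured that the resulting policy approaches optimality in large systems.

Weber and Weiss [11] proved the conjecture when the fluid limit has a globally attracting equilibrium, and gave a four-state counterexample to the general statement. They then showed [12] that attraction is automatic for identical three-state bandits. Glazebrook et al. [4] developed indices for bandits with several levels of activation. Hodge and Glazebrook [5] extended the conditional theorem of [11] to these bandits. They asserted that three states again suffice for any number of levels, and closed by observing that the conditional theorem allows several types of bandit.

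Later general results assume attraction or change the policy. Under an attractor hypothesis, Verloop [10] treats several types and Gast et al. [2] obtain exponential rates. The latter also find three-state cycles numerically, but in discrete time, where the planar argument of [12] is unavailable. Hong et al. [6, 7] avoid the hypothesis by using policies which are not index rules.

The setting of [5] has three size parameters: actions, types and states. We ask how they trade against one another. *For which sizes is indexability enough?* The answer is as follows.

| Population | Two actions | Three or more actions |
|---|---|---|
| One or two types, all with two states | yes | yes |
| Three or more types, all with two states | **yes** | **no** |
| One type with three states | yes [12] | **no** |
| Several types, at least one with three states | **no** | **no** |
| Some type with four or more states | no [11] | no |

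To our knowledge the entries in bold are new. The positive one holds in every dimension, and rests on a maximum principle in place of planar topology. The three-state entry contradicts Theorem 4 of [5]. The conditional theorem of that paper is unaffected.

Section 2 sets out the model. Section 3 states the classification and proves its positive part. Section 4 constructs the counterexamples, in each case proving suboptimality of the stochastic system itself. Section 5 concludes.

## 2. The model and key ideas

There are $d$ types, with disjoint state spaces. Type $j$ has $k_j\ge2$ states and is represented by $nm_j$ bandits, where $m_j$ is a positive integer called its *mass*. In state $i$, action $a\in\{0,\dots,A\}$ uses $a$ units of resource, earns reward at rate $g(i,a)$, and causes jumps to $l$ at rate $\lambda_{il}(a)$. Throughout, each type is irreducible under every stationary policy. We call $(A;k_1,\dots,k_d)$ the *profile*.

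Exactly $\lfloor n\beta\rfloor$ units are in use at all times, where $0<\beta<Am$ and $m=\sum_jm_j$. Let $R^{(n)}_{opt}$ be the optimal long-run reward rate. Let $nr(\beta)$ be the optimum when $n\beta$ units need only be used on average.

In the *$W$-charge problem* a single unconstrained bandit earns $g(i,a)-Wa$. The *usage* of a policy is its long-run mean action.

**Definition 1.** A type is *indexable* if its pairs $(i,a)$, $a\geq1$, can be listed, with $(i,a)$ ahead of $(i,a+1)$, and given indices $I_1\ge I_2\ge\cdots$ with the following properties. The policy $\sigma_s$ which grants the first $s$ pairs is optimal for $I_{s+1}\le W\le I_s$, the two extreme intervals being unbounded. The usage of $\sigma_s$ is nondecreasing in $s$.

This is the definition of [5], together with an order for equal indices. The usage condition is automatic when the indices are distinct, because the optimal value is convex in $W$.

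Merge the lists of all types in order of index. From now on $\sigma_s$ and $I_s$ refer to the merged list, and $B_s$ is the total usage of $\sigma_s$, weighted by the masses. The *greedy index heuristic* goes down the list, giving an $a$th unit to the bandits in state $i$, until the resource runs out. Write $R^{(n)}_{ind}$ for its reward rate. It is *asymptotically optimal* if $R^{(n)}_{ind}/n\to r(\beta)$, and it *fails* if $\limsup R^{(n)}_{ind}/n<r(\beta)$. Our results hold for all initial states.

Let $nz_i$ bandits be in state $i$, so that $z$ lies in a product $S$ of simplices. Up to rounding, the heuristic applies action $a$ to a mass $y_{ia}(z)$ in state $i$, and $y$ is continuous. Suppose the $s$th pair is $(i,a)$. On the *cell* $C_s=\{z\in S:z\cdot\sigma_{s-1}\le\beta\le z\cdot\sigma_s\}$ the fluid equation is
$$\dot z=F(z)=zQ_{s-1}+(\beta-z\cdot\sigma_{s-1})\Delta_s. \tag{1}$$
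Here $Q_s$ is the generator under $\sigma_s$, and $\Delta_s$ is row $i$ of $Q_s-Q_{s-1}$. The field $F$ is Lipschitz.

On the tangent space of $S$, the Jacobian $J_s$ of (1) is block triangular, with one block for each type. Types not containing $i$ contribute their generators, which are stable there. Call the remaining block $M_s$.

**Lemma 1.** *The determinant of $-M_s$ has the sign of $B_s-B_{s-1}$. With $\sigma=\sigma_{s-1}$, and sums over the states of the type containing $i$,*
$$\operatorname{tr}M_s=-\sum_{h\ne l}\lambda_{hl}(\sigma(h))-\sum_{l\ne i}[\lambda_{il}(a)-\lambda_{il}(a-1)][\sigma(l)-\sigma(i)]. \tag{2}$$
*This trace is negative if $A=1$.*

*Proof.* Restrict to that type, and write $Q=Q_{s-1}$, so that $M_s=Q-\sigma\Delta_s$. This gives (2). If $A=1$, then $\sigma(l)-\sigma(i)\in\{0,1\}$, so the second sum merely replaces some rates $\lambda_{il}(0)$ in the first by $\lambda_{il}(1)$.

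The stationary laws $\pi^-,\pi^+$ of $\sigma_{s-1},\sigma_s$ satisfy $\pi^+-\pi^-=\pi_i^+\Delta_s(-Q)^{-1}$, with the inverse taken on the tangent space. Their usages therefore differ by
$$\pi_i^+\big(1+\Delta_s(-Q)^{-1}\sigma\big)=\pi_i^+\det(-M_s)/\det(-Q).\qquad\square$$

Let $\rho_j(W)$ be the optimal value for type $j$, and let $c(i,a)\ge0$ be the slacks in the optimality equations. By irreducibility, the optimal policies are those which use only actions of zero slack. Any stationary state–action frequencies $y$ of total usage $\beta$ satisfy
$$\sum y_{ia}g(i,a)=\sum_jm_j\rho_j(W)+W\beta-\sum y_{ia}c(i,a). \tag{3}$$
If $B_{s-1}\le\beta\le B_s$ and $W=I_s$, a mixture of the frequencies of $\sigma_{s-1}$ and $\sigma_s$ makes the last sum vanish. It therefore attains $r(\beta)$. Its state vector $\pi\in C_s$ is a zero of $F$.

Call the system *nondegenerate* if $B_{s-1}<\beta<B_s$, the only deterministic policies optimal at $I_s$ are $\sigma_{s-1}$ and $\sigma_s$, and $J_s$ has no eigenvalue on the imaginary axis.

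The rate $R^{(n)}_{ind}$ is a mean under some stationary law $\nu_n$ of the scaled chain. By Kurtz's theorem [8], on bounded time intervals the chain follows (1) in probability, uniformly in its initial state. Hence every limit point $\nu$ of $(\nu_n)$ is invariant for (1). Its support is a union of *complete orbits*, meaning solutions which lie in $S$ for all real times.

**Lemma 2.** *If every limit point $\nu$ is carried by zeros of $F$, the heuristic is asymptotically optimal. If the system is nondegenerate and $\delta_\pi$ is not a limit point, the heuristic fails.*

*Proof.* The limiting reward is that of the stationary frequencies $\int y\,d\nu$. A zero of $F$ in any cell $C_s$ earns $r(\beta)$, by (3) with $W=I_s$. This proves the first claim.

Suppose the system is nondegenerate and $\nu$ earns $r(\beta)$. By (3), only actions of $\sigma_{s-1}$ and $\sigma_s$ are used on its support, which thus lies in $C_s$. The only bounded complete orbit of a hyperbolic affine field is its zero, so $\nu=\delta_\pi$. $\square$

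## 3. Results

**Theorem 1.** *The greedy index heuristic is asymptotically optimal for all irreducible indexable systems with profile $(A;k_1,\dots,k_d)$, $k_j\ge2$, whatever the masses and the budget, if and only if one of the following holds:*

1. *$A=1$ and every $k_j=2$;*
2. *$A=1$, $d=1$ and $k_1=3$;*
3. *$A\ge2$, $d\le2$ and every $k_j=2$.*

We first confirm that $r(\beta)$ is the right benchmark. For one type this is Theorem 1 of [5]. The short proof below borrows the idea of the ID policy in [6].

**Proposition 1.** $R^{(n)}_{opt}/n\to r(\beta)$.

*Proof.* The upper bound follows from (3). For the lower bound, divide the bandits into $N$ groups of equal composition, up to rounding. Treat the groups in turn, applying the rounded action proportions of a relaxed optimal policy for as long as the later groups can absorb the remaining budget exactly. Complete the allocation in any fixed way.

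Suppose the first $h-1$ groups follow the relaxed policy with stationary probability tending to one. Their fluid equations are then linear and stable, so their states concentrate at equilibrium, and their scaled usage at $(h-1)\beta/N$. Group $h$ can then also follow it with probability tending to one, provided $N-h>Am/\min(\beta,Am-\beta)$. By induction the limiting loss is $O(1/N)$, and $N$ is arbitrary. $\square$

The next result is the main positive one. We compare a point where resource is scarcest with one where it is most plentiful, and show that they cannot both meet the budget.

**Theorem 2.** *Let $A=1$ and let every type be indexable with two states. For any $d$, equation (1) has a globally attracting equilibrium, and the heuristic is asymptotically optimal.*

*Proof.* Let $\Omega$ be the union of all complete orbits. It is compact and contains all limit sets, so it suffices to show that it is a single point.

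Let $\alpha$ be the first position in the list whose pair is not fully served somewhere on $\Omega$. Let $\omega$ be the last whose pair receives resource somewhere on $\Omega$. If $\alpha\ge\omega$, then $\Omega\subset C_\alpha$. Since $J_\alpha$ is stable by Lemma 1, we are done.

Suppose $\alpha<\omega$. Let $\Omega^+$ be the part of $\Omega$ where $\alpha$ is not fully served, and $\Omega^-$ the part where $\omega$ receives resource. Write $y_j$ for the resource given to type $j$. We shall find $z^\pm\in\Omega^\pm$ such that
$$y_j(z^+)\le y_j(z^-)\quad\text{for every }j, \tag{4}$$
with at least one inequality strict. This contradicts $\sum_jy_j=\beta$.

For a type containing neither $\alpha$ nor $\omega$, any $z^\pm$ will do. If its first pair lies between them, then $y_j(z^+)=0$. If its second does, then $y_j(z^-)=m_j$. If neither does, the type follows a fixed policy throughout $\Omega$, so it is in equilibrium and $y_j$ is constant.

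For the remaining types, drop the subscript and let $x$ be the mass in the state of higher priority. Let $\lambda,\lambda'$ be the passive and active rates into that state, and $\mu,\mu'$ the active and passive rates out of it. With $x^\circ=m_j\lambda/(\lambda+\mu)$,
$$\dot x=-\lambda(x\vee y-x^\circ)-\mu(x\wedge y-x^\circ)+\lambda'(y-x)^+-\mu'(x-y)^+.$$
Thus $\dot x\ne0$ if $x\neq x^\circ$ and $y$ lies in the closed interval between $x$ and $x^\circ$. On the other hand, $\dot x=0$ wherever $x$ attains an extreme value over $\Omega$.

*Case 1: $\alpha$ and $\omega$ belong to the same type.* Then $\Omega^+=\{y<x\}$ and $\Omega^-=\{y>x\}$. If no choice gives $y(z^+)<y(z^-)$, there is a number $b$ with $y\ge b$ on $\Omega^+$ and $y\le b$ on $\Omega^-$. Hence $y$ always lies between $x$ and $b$, and $\min x<b<\max x$. If $b\ge x^\circ$, we get $\dot x\neq0$ at the maximum of $x$. If $b\le x^\circ$, we get it at the minimum. Both are impossible.

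*Case 2: they belong to different types.* Consider the type of $\alpha$. We claim that some $z^+\in\Omega^+$ has $y(z^+)<y(z)$ for every $z\in\Omega^-$. If the second pair of this type precedes $\omega$, any $z^+$ will do, since $y=m_j$ on $\Omega^-$.

Otherwise $y\le x$ throughout $\Omega$, and $\Omega^+=\{y<x\}$. It suffices to show that every minimiser of $y$ over $\Omega$ lies in $\Omega^+$. A minimiser with $y=x$ would also minimise $x$, forcing $x=y=x^\circ$ there. Then $x\ge y\ge x^\circ$ throughout $\Omega$. Considering the maximum of $x$ gives $x\equiv y\equiv x^\circ$, although $\Omega^+$ is nonempty. This proves the claim.

Interchanging activity and passivity replaces $(x,y)$ by $(m_j-x,m_j-y)$ and reverses the list. It supplies a $z^-$ for which the type of $\omega$ satisfies (4) whatever $z^+$ is. The two choices together give the contradiction. $\square$

The other positive cases use the planar method of [12].

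**Proposition 2.** *An indexable system is asymptotically optimal under the heuristic if $S$ has dimension one, or if $S$ has dimension two and every $J_s$ has negative trace.*

*Proof.* Almost every point is recurrent under an invariant law. In one dimension, recurrent points are equilibria. In two, they are equilibria or periodic, by the Poincaré–Bendixson theorem. The flux of $F$ across a periodic orbit is zero, which is impossible when the Lipschitz field $F$ has negative divergence almost everywhere. Lemma 2 applies. $\square$

*Proof of Theorem 1.* Case 1 is Theorem 2. Cases 2 and 3 follow from Proposition 2 and Lemma 1. For two two-state types, $M_s$ is a nonpositive scalar and the other block is negative.

Every other profile is obtained from one of
$$(2;3),\qquad(1;3,2),\qquad(2;2,2,2),\qquad(1;4)$$
by adding types, actions or states. Section 4 gives a failing system for each of these four. Take $-C$ below all existing indices. The following operations preserve irreducibility, indexability, $R^{(n)}_{ind}$ and, by (3), $r(\beta)$.

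* *Adding a type.* Give it unit rates and rewards $-Ca$. It never receives resource.
* *Adding an action.* Let $A+1$ have the rates of $A$ and reward $g(i,A)-C$. The new pairs have index $-C$ and are never served.
* *Adding a state.* Split a state into two copies, entered with equal probability, with the original exit rates and rewards. List corresponding pairs consecutively. The old solution of the optimality equation remains a solution. After the copies are identified, each intermediate policy has frequencies which are a mixture of those of its neighbours, so usage is still monotone. $\square$

## 4. Suboptimality in two and three dimensions

Most of our types have a single *switch*. By this we mean that the rates depend on the action only in one state $i$, and there only through whether $a\ge a^*$.

Let $\rho^+(W)$ and $\rho^-(W)$ be the best net rewards subject to $a\ge a^*$ and $a<a^*$ in that state. Each is attained by maximising $g-Wa$ state by state. Suppose that the first of these myopic policies always has greater usage than the second. Then $\rho^+-\rho^-$ is strictly decreasing. Assign its zero as the index of $(i,a^*)$, and assign $g(l,a)-g(l,a-1)$ to every other pair $(l,a)$. If these numbers are distinct and decrease in $a$, the type is indexable, and the listed policies are the only optimal deterministic ones.

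The usage condition holds if the states form a cycle, the upper actions slow the exit from $i$, and the chosen upper action is at least the mean usage over the rest of the cycle. Switching up then raises both the action in $i$ and its weight in the average.

### 4.1. Three states and three actions

**Example 1.** Take one type of mass one, with parameters $\mu\ge2$, $K>\mu+2$ and $G\ge5$.

| State | Moves to | Rates for $a=0,1,2$ | Rewards for $a=0,1,2$ |
|---|---|---|---|
| 1 | 2 | $1,\ 1,\ 1$ | $0,\ 2,\ 3$ |
| 2 | 3 | $1+K,\ 1,\ 1$ | $0,\ G,\ G+3$ |
| 3 | 1 | $\mu,\ \mu,\ \mu$ | $0,\ G+1,\ 2G+1$ |

A bandit denied one unit in state 2 soon claims two in state 3, so a shortage feeds itself.

**Theorem 3.** *This bandit is indexable, with distinct indices.*

*(a) For $\mu=2$ and $K=G=5$, the heuristic fails for every $\beta\in(3/5,4/5)$.*

*(b) For every $\varepsilon>0$ there are $\mu,K,G,\beta$ with $\limsup R^{(n)}_{ind}/R^{(n)}_{opt}\le\frac12+\varepsilon$.*

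*Proof.* The switch is $(2,1)$. When the myopic upper action is 1, we have $W\ge3$, so state 1 is passive and the rest of the cycle has mean usage at most $2/(\mu+1)<1$. The usage condition follows. At $W=G-t$, $0\le t\le1$,
$$\rho^+=\frac{1+(\mu+2)t}{2\mu+1},\qquad \rho^-=\frac{1+2t}{\mu+1+\mu/(K+1)}.$$
These cross in $0<t<1$. The list is therefore $(3,1),(3,2),(2,1),(2,2),(1,1),(1,2)$. In case (a) the indices are $6,5,\frac92,3,2,1$. Also
$$B_2=\frac2{\mu+1+\mu/(K+1)},\qquad B_3=\frac{\mu+2}{2\mu+1},$$
which in case (a) are $3/5$ and $4/5$.

Let $B_2<\beta<B_3$. Put $x=z_2$, $q=z_3$ and $v=x+2q-\beta$. The unserved mass in state 2 is $u=\min(x,v^+)$, and
$$\dot x=1-2x-q-Ku,\qquad\dot q=x-\mu q+Ku. \tag{5}$$
On $C_3=\{0\le v\le x\}$ the Jacobian has trace $K-\mu-2>0$ and determinant $1+2\mu+K(\mu-1)>0$. The system is thus nondegenerate, and $\pi$ is a repeller.

*(a)* We show that every limit point has $\nu\{\pi\}=0$. Choose a positive definite quadratic form $H$ in $z-\pi$, and $\gamma>0$, with $F\cdot\nabla H\ge2\gamma H$ on a small sublevel set $N$. Orbits other than $\pi$ leave $N$ for good, so $\nu(N\setminus\{\pi\})=0$.

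Let $\mathcal L_n$ be the generator of the chain. Its jumps have size of order $1/n$ and total rate of order $n$. Thus, for $N$ small enough, there are $c_0,c_1>0$ such that on $N$ we have $\mathcal L_nH\ge2\gamma H+c_0/n$, while squared jumps of $H$ accrue at rate at most $c_1(H+n^{-2})/n$.

Put $V_n=\log(H+c_1/(\gamma n))$. The relative jumps of its argument are $O(n^{-1/2})$. Using $\log(1+t)\ge t-t^2$ for small $t$, we obtain
$$\mathcal L_nV_n\ge\frac{\gamma H+c_0/n-\gamma/n^2}{H+c_1/(\gamma n)}\ge\kappa>0\quad\text{on }N$$
for all large $n$. Away from $\pi$, $\mathcal L_nV_n\to F\cdot\nabla\log H$ uniformly. Since $\int\mathcal L_nV_n\,d\nu_n=0$,
$$0\ge\kappa\,\nu\{\pi\}+\int_{S\setminus N}F\cdot\nabla\log H\,d\nu.$$
The integral vanishes, because the restriction of $\nu$ to $S\setminus N$ is invariant. So $\nu\{\pi\}=0$, and Lemma 2 applies. This argument holds for all admissible parameters.

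*(b)* Fix $\beta<1/4$ and $\mu\ge4/\beta$, and let $K$ be large. The eigenvalues on $C_3$ are real, with $\theta_1\to\mu-1$ and $\theta_2\sim K$. By (5), the equilibrium value $v^*$ is of exact order $1/K$. In $C_3$ the quantity $\xi=\dot v-\theta_1(v-v^*)$ is $O(K)$, and
$$\dot\xi=\theta_2\xi,\qquad\ddot v=\theta_1\dot v+\theta_2\xi,\qquad\ddot q=(K+1)\dot v-(\mu+2)\dot q.$$
Every orbit other than $\pi$ leaves $C_3$. It then passes cyclically through four stages.

1. *In $\{v<0\}$,* we have $1-2\beta\le\dot x\le1$. At the exit $\dot v=1-(1+2\mu)q\ge0$, so $\beta-1/\mu\le x\le\beta$.
2. *Crossing $C_3$ upwards,* initially $\dot v\geq0$ and $\xi\ge\theta_1v^*$. So $v$ increases, and the orbit enters $\{q>\beta/2\}$ in time $O(K^{-1}\log K)$.
3. *In $\{q>\beta/2\}$,* we have $\dot x+\dot q\le1-\mu\beta/2\le-1$. The stay lasts at most $(\mu\beta/2-1)^{-1}$. At the exit $\dot q\le0$, so $v=x=O(1/K)$ and $\dot v\le-1$.
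4. *Crossing $C_3$ downwards,* we have $\xi<0$. The inequalities $\dot v\le-1$ and $\dot q\le0$ persist. Stage 1 resumes in time $O(1/K)$, with $x=O(1/K)$.

Since $\nu\{\pi\}=0$, averaging over circuits gives
$$\int x\,d\nu\le\frac{\beta^2/(2-4\beta)+(\mu\beta/2-1)^{-1}}{\beta-1/\mu}+o(1)\qquad(K\to\infty).$$
Flow balance gives $\int q\,d\nu\le1/\mu$. The reward rate is at most $Gx+3Gq+3\beta$. Moreover $r(\beta)\ge G\beta$, since each unit used at $\pi$ earns at least $G$. Choose in turn $\beta$ small, $\mu$ large, $K$ large and $G$ large, and apply Proposition 1. $\square$

**Remark 1.** Lemma 1 of [5] claims that, once $z_2$ is eliminated, $z_1$ has a nonpositive coefficient in $\dot z_1$, and likewise for $z_3$. In case (a) the latter coefficient is $+2$. The proof there overlooks the dependence on $z$ of the split of the marginal state between two actions, which produces the second sum in (2). By Proposition 2, three-state optimality does hold whenever (2) is negative for every $s$.

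### 4.2. Two mixtures

**Theorem 4.** *For each of the profiles $(1;3,2)$ and $(2;2,2,2)$ there is an indexable system, with distinct indices, for which $\pi$ is locally exponentially stable and the heuristic fails.*

Here a fluid cycle would not be enough, since the stationary law might still concentrate at $\pi$. In the spirit of Freidlin and Wentzell [1], we compare the cost of starting an oscillation with the cost of stopping it.

**Lemma 3.** *Let $U$ be a neighbourhood of $\pi$, let $\Gamma\subset S$, and let $0<c'<c$ and $0<t_0<T$. Suppose that for all large $n$:*

*(i) from any state in $U$, the chain reaches $\Gamma$ by time $T$ with probability at least $e^{-c'n}$;*

*(ii) from any state in $\Gamma$, with probability at least $1-e^{-cn}$, it avoids $U$ during $[0,t_0]$ and visits $\Gamma$ during $[t_0,T]$.*

*Then $\delta_\pi$ is not a limit point of $(\nu_n)$.*

*Proof.* Run the stationary chain for time $T_n=e^{(c+c')n/2}$. If it spends more than $T_n/4$ in $U$ during the first half, it makes at least $T_n/(4T)$ successive trials of (i). So, with probability tending to one, it either spends $T_n/4$ outside $U$ or reaches $\Gamma$ by time $T_n/2+T$.

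After that, at most $T_n/t_0+1$ applications of (ii) cover the remaining time, and all succeed with probability tending to one. Hence $\liminf\nu_n(S\setminus U)\ge\min\{1/4,t_0/(2T)\}$. $\square$

Both examples depend on a large integer $L$. In each, a slowly growing demand draws on a store of resource, overshoots the budget, and collapses when the store runs out. All aggregate transition rates below are divided by $n$.

**Example 2.** Let $A=1$ and $\beta=L^2$.

The first type has mass 16 and cycle $1\to2\to3\to1$. The rates are $1,1,L$, except that a passive bandit leaves state 2 at rate $1+L^3$. The rewards are zero except for $g(3,0)=g(1,1)=-1$.

The second type has mass $L^2$ and cycle $4\to5\to4$. The rates are 1, except that a passive bandit leaves state 5 at rate $1+L^2$. The rewards are $g(4,0)=-3$, $g(5,0)=0$ and $g(4,1)=g(5,1)=-\frac12$.

Both types have a single switch. States $4,3,2,5,1$ have indices $\frac52,1,0,-\frac12,-1$. Put $x=z_2$, $q=z_3$, $p=z_5$ and $u=\min\{x,(x+q-p)^+\}$. The rates under the heuristic are:

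| $1\to2$ | $2\to3$ | $3\to1$ | $4\to5$ | $5\to4$ |
|---|---|---|---|---|
| $16-x-q$ | $x+L^3u$ | $Lq$ | $L^2-p$ | $p+L^2\min(p,x+q)$ |

We have $B_2=\beta-1+O(1/L)$ and $B_3=\beta+7+O(1/L)$. At $\pi$, balance gives $x=1+O(1/L)$.

**Example 3.** Let $A=2$. A *store* has states $e$ (empty) and $f$ (full). It fills at rate $\epsilon+\phi\mathbf 1_{a=2}$ and empties at rate $\epsilon+\psi\mathbf 1_{a=0}$, where $0<\psi\le\phi$. Choose $w_1>w_2>w_3>w_4$ with
$$(\phi/\psi-1)(w_1-w_2)<w_2-w_3, \tag{6}$$
and set $g(e,\cdot)=(-w_1,0,w_3)$ and $g(f,\cdot)=(-w_2,0,w_4)$.

Then $(e,1),(f,1),(e,2),(f,2)$ have indices $w_1,\dots,w_4$. To verify this, let $h(W)$ be continuous and zero on $[w_3,w_2]$. Give it slope $1/(\psi+2\epsilon)$ on $[w_2,w_1]$, slope $1/(\phi+2\epsilon)$ on $[w_4,w_3]$, and slope zero elsewhere. With $h$ as the bias of $f$ relative to $e$, the optimality equation is
$$\max\{W-w_1,\,0,\,w_3-W+\phi h\}+\epsilon h=\max\{W-w_2-\psi h,\,0,\,w_4-W\}-\epsilon h.$$
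The entries correspond to $a=0,1,2$. Those prescribed by the list make the two sides equal, and they are the unique maximisers away from the $w_i$. Two comparisons need comment: $w_3-W+\phi h<0$ for $W\ge w_2$ by (6), and $W-w_2-\psi h<0$ for $W\le w_3$ since $\psi\le\phi$.

Now take $\beta=400L^2+18$ and three types.

* A type of mass 16 with cycle $1\to2\to1$. Its rates are $1$ and $1+L\mathbf 1_{a\le1}$, and its rewards are $g(1,\cdot)=(0,-9L,-19L)$ and $g(2,\cdot)=(-4,0,0)$. It has a single switch, and indices $4,0,-9L,-10L$. Put $x=z_2$.
* A store of mass 16, with $\epsilon=1$, $\phi=\psi=L$ and $w=(3,2,1,-8L)$. Let $q$ be its empty mass.
* A store of mass $400L^2$, with $\epsilon=L^{-2}$, $\phi=L^3$, $\psi=L^2$ and $w=(5,-1,-6L,-7L)$. Let $p$ be its full mass.

Reading down the merged list gives the following rates.

| | Up | Down |
|---|---|---|
| $x$ | $16-x$ | $x+L\min\{x,(2x+q-p-2)^+\}$ |
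| $q$ | $16-q+L\min\{16-q,(x-p-2)^+\}$ | $q+L\min\{q,(2+p-x)^+\}$ |
| $p$ | $400-p/L^2+L^3\min\{400L^2-p,(2-2x-q)^+\}$ | $p/L^2+L^2\min\{p,(2x+q-2)^+\}$ |

Here $B_5=\beta-2+O(1/L)$ and $B_6=\beta+14+O(1/L)$. Again $x=1+O(1/L)$ at $\pi$.

By Lemma 1, for large $L$ both systems are nondegenerate and $\pi$ is locally exponentially stable. The important feature of the next lemma is that its exponent does not depend on $L$.

**Lemma 4.** *In either example, for each $\delta\in(0,\frac12]$ there are $\eta>0$ and $L_0$ with the following property. Put $t_1=\delta/32$. If $L\ge L_0$, $n$ is large and $x(0)\le1-\delta$, then with probability at least $1-24e^{-\eta^2n}$ we have $x\le1-\delta/3$ throughout $[0,t_1]$, and $x\le\frac12$ at some time in $[t_1,40]$.*

*Proof.* Let $nN_t$ count the transitions of one kind after a stopping time, and let $n\Lambda_t$ be their integrated rate. Apply the maximal inequality to $\exp(n[\theta N_t-(e^\theta-1)\Lambda_t])$ with $\theta=\pm\eta$, $\eta\le\frac12$. Except with probability $2e^{-\eta^2n}$,
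$$|N_t-\Lambda_t|\le\eta(1+\Lambda_t)\quad\text{for all }t. \tag{7}$$
We impose (7) on the at most six kinds of transition, both from time zero and from a stopping time $\tau$ defined below.

The rest of the argument is deterministic. With $\delta$ fixed, $O(\cdot)$ is uniform in $\eta$, $L$, $n$ and the initial state. We write $o(1)$ for a term which is uniformly small once $\eta$ is small and $L,n$ are large. Since $x$ rises at rate at most 16, we have $x\le1-\delta/2+o(1)$ on $[0,t_1]$.

*Example 2: filling.* The scaled number of transitions $3\to1$ by time 40 is $O(1)$, so $\int_0^{40}q\,dt=O(1/L)$. The variable $\bar p=p/L^2$ satisfies
$$\bar p(t)=\bar p(0)+\int_0^t\big(1-2\bar p-\min(p,x+q)\big)\,dt'+o(1).$$
It follows that $\bar p(t_1)\ge\delta_1:=\delta t_1/4$.

*Overshoot.* Let $\tau$ be the first time after $t_1$ at which $p\le16$. Until then $u=0$. Hence $(x,\bar p)$ stays within $o(1)$ of the solution of
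$$\dot X=16-2X,\qquad\dot Y=1-2Y-X$$
with the same values at $t_1$. This solution has $Y<-2$ two time units later, so $\tau<t_1+2$.

Put $\theta=\delta_1/9$. The function $X$ increases, and exceeds 2 within half a time unit. While $X\le1+4\theta$, we therefore have $Y\ge\delta_1/e-2\theta>\theta$. As $Y(\tau)=o(1)$, we conclude that $x(\tau)\ge1+3\theta$.

*Collapse.* Put $C=9/\theta$ and suppose that $x>\frac12$ throughout $[\tau,\tau+C/L^2]$. On this interval $x+q$ changes by $o(1)$, so $x+q\ge1+2\theta$. The scaled number of transitions $2\to3$ is $O(1)$, so $\int u\,dt=O(L^{-3})$. Also $(x+q-p)^+\le32u$. Therefore
$$L^2\int\min(p,x+q)\,dt\ge(1+2\theta)C-o(1).$$
So $p$ falls by at least $2\theta C-o(1)=18-o(1)$. This is impossible, since $p(\tau)\le16$.

*Example 3: filling.* On $[0,t_1]$ we have $x<1$. So $q$ rises at rate at most 16 and falls at rate at least $Lq/16$, which gives $\int_0^{t_1}q\,dt=O(1/L)$.

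If $p$ stayed below $200L^2$, its integrated upward rate would be at least $L^3(\delta t_1-o(1))$. Its integrated downward rate is $O(L^2)$. Hence $p\ge200L^2$ at some time $t_2\le t_1$.

*Overshoot.* Let $\tau$ be the first time after $t_2$ at which $p\le48$. The scaled numbers of jumps of $p$ by time 40 are $O(L^2)$, so their errors in (7) are $o(1)L^2$. The downward rate is at most $47L^2$, whence $\tau>t_2+4$.

On $[t_2,\tau\wedge40]$, $x$ follows $\dot X=16-2X$ within $o(1)$, so $7.9<x<8.1$ from time $t_2+4$ on. From then until $\tau$, $p$ has drift at most $-13L^2$. Thus $\tau<36$ and $7.9<x(\tau)<8.1$.

*Collapse.* Write $t=\tau+\zeta/L$. Continue until $\zeta=2.85$, stopping earlier if $x+q<2.1$. During this period $p$ rises at rate at most 400, so $p\le49$. It falls at rate at least $L^2\min(p,0.1)\geq L^2p/490$. Hence $\int p\,d\zeta=O(1/L)$. By Gronwall's inequality, $(x,q)$ is within $o(1)$ of a solution of
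$$X'=-\min\{X,(2X+Y-2)^+\},\qquad Y'=\min\{16-Y,(X-2)^+\}-\min\{Y,(2-X)^+\}.$$
Here $X'=-X$ when $X+Y\ge2$, and $(X+Y)'=-2$ when $2\le X+Y\le18$. Thus $X+Y\ge7.9-2\zeta\ge2.2$, and there is no early stop. At the end, $x\le8.1e^{-2.85}+o(1)<\frac12$. $\square$

*Proof of Theorem 4.* Put $\Gamma=\{x\le\frac12\}$. Let $\eta$ be given by Lemma 4 for $\delta=\frac12$, and set $c=\eta^2/2$. Now choose $\delta<\min(1/6,c/49)$ and put $U=\{|x-1|<\delta\}$. Fix $L$ so large that $\pi\in U$ and Lemma 4 holds for both $\frac12$ and $\delta$. The first of these gives condition (ii) of Lemma 3.

For (i), generate the upward jumps of $x$ by thinning a Poisson process of rate $16n$. With probability $e^{-48\delta n}$ it has no points in $[0,3\delta]$. Each bandit leaves state 2 at rate at least one, and $(1+\delta)e^{-3\delta}<1-\delta$. So, conditionally, $x(3\delta)\le1-\delta$ with probability tending to one. Lemma 4 then takes the chain to $\Gamma$. Thus (i) holds with $c'=49\delta$ and $T=41$. Lemmas 3 and 2 complete the proof. $\square$

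### 4.3. Four states

Failure for the profile $(1;4)$ is due to Weber and Weiss [11]. We include an example so that Theorem 1 involves no numerical integration. It is a cyclic negative feedback loop, for which invariant cones are a familiar tool [9].

**Example 4.** Take $A=1$, mass one, $b=1/200$ and $\beta=1-b$. Transitions $2\to3\to4\to1$ have rate one. States 1, 3 and 4 also jump to 2 at a small rate $\epsilon$, and a passive bandit in state 1 does so at additional rate 27. The rewards are zero except for $g(2,0)=-2$ and $g(3,0)=g(4,1)=-1$.

There is a single switch. As $\epsilon\to0$, usage tends to one when state 1 is active and stays away from one otherwise. So, for small $\epsilon$, states $2,3,1,4$ have indices $2,1,0,-1$, and $B_2<\beta<B_3$.

On $D=\{z_2,z_3,z_4\le\frac14\}$, with $\kappa=1+\epsilon$ and $u=(b-z_4)^+$,
$$\dot z_2=\epsilon+27u-\kappa z_2,\qquad\dot z_3=z_2-\kappa z_3,\qquad\dot z_4=z_3-\kappa z_4.$$
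The three bounds defining $D$ persist and become strict. The eigenvalues at $\pi$ are $-\kappa-3$ and the unstable pair $-\kappa+3e^{\pm\mathrm i\pi/3}$, so the system is nondegenerate.

Put $\chi=z-\pi$ and $V=\chi_3^2-2\chi_2\chi_4$. Then
$$\dot V+2\kappa V=-54\chi_4\,(u-u(\pi)),$$
which is positive unless $\chi_4=0$. A nonconstant orbit starting in $D\cap\{V\ge0\}$ therefore has $V>0$ at all later times. On the stable direction $(9,-3,1)$ we have $V<0$. So, for a fixed small $\varrho$, such an orbit has $|\chi|>\varrho$ at arbitrarily late times. At those times it lies in the relative interior of
$$\Gamma=D\cap\{V\ge0,\ |\chi|\ge\varrho\}.$$
Compactness, (7) and Gronwall's inequality now give condition (ii) of Lemma 3 for $U=\{|\chi|<\delta\}$, with one $c>0$ for all $\delta<\varrho/2$.

Starting in $U$, suppress the transitions $3\to4$ for time $\sqrt\delta$, at a cost $e^{-n\sqrt\delta}$ in probability. With conditional probability tending to one, $(\chi_2,\chi_3,\chi_4)=\sqrt\delta\,\pi_3(0,1,-1)+O(\delta)$. For small $\delta$ these points lie in a compact subset of $D\cap\{V>0\}$. From there $\Gamma$ is reached in bounded time with probability tending to one. This gives (i) with $c'=2\sqrt\delta<c$, and the heuristic fails.

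## 5. Conclusion

The size of a problem guarantees asymptotic optimality only in the three cases of Theorem 1. The step from two actions to three matters in two separate ways: it removes the guarantee for identical three-state bandits, and it removes the guarantee for arbitrary mixtures of two-state bandits. Further actions change nothing in the classification.

Theorem 4 also shows that optimality cannot be checked one type at a time, nor by linearising at the equilibrium. We have not determined whether the factor one half in Theorem 3 is the worst possible for three states and three actions. Nor have we treated discrete time, where the proof of Theorem 2 does not apply as it stands.
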